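# Individual lower rates in nonparametric pattern recognition for every distribution of the observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antos proved that, for a uniformly distributed observation and a smooth a posteriori probability, individual lower rates come arbitrarily close to the minimax rate. We remove the assumption on the observation. We treat anisotropic Besov balls, Hölder balls of any order, and Lipschitz balls on any complete separable metric space. For each of these, the conclusion holds for a given distribution of the observation if and only if its support is infinite. No density, doubling or tail condition is needed, and the minimax rate need not be known. For Hölder balls we also determine all individual lower rates when the smoothness is at most one or the distribution is not singular. In contrast to the uniform case, the minimax rate itself can be one of them.

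**Keywords:** individual rates of convergence, pattern recognition, arbitrary marginal distribution, Besov classes, metric spaces.

## 1 Introduction

Consider an observation $X$ in a measurable space $\mathcal X$ and a label $Y\in\{0,1\}$. Their joint law is determined by the distribution $\mu$ of $X$, called the *marginal*, and by $\eta(x)=\mathbf P\{Y=1\mid X=x\}$. We work with the centred quantities
$$S=2Y-1,\qquad f(x)=2\eta(x)-1=\mathbf E\{S\mid X=x\}.$$

A *rule* uses $n$ independent copies $(X_i,S_i)$ of $(X,S)$ to produce, measurably, a function $s_n:\mathcal X\to[-1,1]$. It then guesses the label 1 with probability $(1+s_n(X))/2$. If $L_n$ is its error probability given the sample and $L^*$ is the Bayes error, its risk is
$$\mathcal E_n(s_n,f):=\mathbf EL_n-L^*=\frac12\,\mathbf E_f\int(|f|-s_nf)\,d\mu. \tag{1}$$
Replacing $s_n$ by its sign (with $\operatorname{sign}0=1$) at most doubles the risk. Thus randomization has no effect on rates.

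An estimate $\hat f_n$ of $f$ gives the plug-in rule $s_n=\operatorname{sign}\hat f_n$, for which
$$\tfrac12(|f|-s_nf)\le |f|\,I_{\{|\hat f_n-f|\ge|f|\}}\le|\hat f_n-f|. \tag{2}$$
On $\mathbb R^d$, suitable plug-in rules have risk tending to zero for every distribution [10]. We ask how fast the risk can decrease at a fixed $f$ when the marginal is prescribed but arbitrary. Rules may depend on $\mu$, which only strengthens the lower bounds.

## 2 Lower bounds

Without restrictions on $f$, convergence can be arbitrarily slow [10, Chapter 7]. We therefore fix $\mu$ and a class $\mathcal F$ of measurable functions $\mathcal X\to[-1,1]$.

**Definition 1.** The *minimax risk* is $M_n=\inf_{s_n}\sup_{f\in\mathcal F}\mathcal E_n(s_n,f)$.

The worst function here may change with $n$. The next notion does not allow that.

**Definition 2.** A positive sequence $\{r_n\}$ is an *individual lower rate* if
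$$\inf_{\{s_n\}}\ \sup_{f\in\mathcal F}\ \limsup_{n\to\infty}\frac{\mathcal E_n(s_n,f)}{r_n}>0.$$
We call it a *strong* individual lower rate if, for every $\{s_n\}$, some $f\in\mathcal F$ makes this limit superior infinite.

Individual lower rates go back to Birgé [5]. See [3] for concept learning and [2] for regression. The closest earlier result is the main theorem of Antos [1]. Let $\mu$ be uniform on $[0,1]^d$, and let $\mathcal F$ contain signed sums of disjoint bumps of smoothness $\beta$ at all scales simultaneously. Then $b_na_n$ is an individual lower rate for every $b_n\to0$, where
$$a_n=n^{-\beta/(2\beta+d)}$$
is the minimax rate found by Yang [18] for the usual smoothness classes. (The statement in [1] prints the exponent $2\beta/(2\beta+d)$, but its proof gives the stronger result quoted here.)

Later work has classified the individual rates of concept classes, in the realizable case [7] and the agnostic case [14]. Those lower bounds construct the marginal together with the labels. Work on irregular marginals, such as [8], [9] and [12], gives bounds for particular rules or minimax bounds over families of marginals. We know of no earlier individual lower bound that reaches the minimax rate for an arbitrary prescribed marginal.

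The construction in [1] reserves disjoint regions in advance, and uniformity ensures that each region carries a share of the difficulty at all large sample sizes. For a general marginal the difficult region may move with $n$, shrink to a point or escape to infinity. It is also not clear beforehand that bumps account for the minimax risk.

We consider the following classes. The norm $\|\cdot\|_q$ always refers to Lebesgue measure on $\mathbb R^d$, and $\Delta^m_{i,\delta}$ is the difference of order $m$ and step $\delta$ in the $i$th coordinate.

**Definition 3.** Let $L>0$. All functions below take values in $[-1,1]$.

(a) Let $\beta_1,\dots,\beta_d>0$, $\beta=d/\sum_i\beta_i^{-1}$ and $1\le p,q\le\infty$, and fix an integer $m>\max_i\beta_i$. The *Besov ball* consists of the Borel functions on $\mathbb R^d$ with
$$\|f\|_B:=\|f\|_q+\sum_{i=1}^d\Big\|\Big(2^k\sup_{|\delta|\le2^{-k/\beta_i}}\|\Delta^m_{i,\delta}f\|_q\Big)_{k\ge0}\Big\|_{\ell_p}\le L.$$
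If $\beta>d/q$, such functions have continuous versions, and only these versions are admitted.

(b) Let $\beta>0$ and $k=\lceil\beta\rceil-1$. The *Hölder ball* consists of the $f\in C^k(\mathbb R^d)$ with $|D^\gamma f(x)-D^\gamma f(y)|\le L|x-y|^{\beta-k}$ for all $|\gamma|=k$.

(c) Let $(\mathcal X,\rho)$ be a complete separable metric space. The *Lipschitz ball* consists of the $f$ with $|f(x)-f(y)|\le L\rho(x,y)$.

Up to centring, equivalence of norms and the use of $\mathbb R^d$ as the domain, (a) with $p=\infty$ gives the classes $\mathrm{Lip}_{\beta,d}$ of [1] with noninteger $\beta$, and the classes $V_{\beta,d}$ whose difference orders exceed the $\beta_i$. Part (b) gives $\mathrm{Lip}_{\beta,d}$ with $q=\infty$. Part (c) includes infinite-dimensional observations and, by a change of metric, every concave modulus of continuity.

We first give a condition for a general class.

**Definition 4.** An *$n$-cube* is a finite family of measurable functions $\varphi_k$ such that the sets $\{\varphi_k\ne0\}$ are disjoint,
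$$2\sum_k\sigma_k\varphi_k\in\mathcal F\ \text{ for all signs }\sigma_k=\pm1,\qquad\text{and}\qquad 16n\int\varphi_k^2\,d\mu\le1\ \text{ for all }k.$$
Its *weight* is $\sum_k\int|\varphi_k|\,d\mu$. Let $W_n$ be the supremum of the weights of $n$-cubes.

**Theorem 1.** *Let $\mu$ be arbitrary. Let $\mathcal F$ be convex, contain $0$, and be closed under uniform limits. A positive sequence $\{r_n\}$ is a strong individual lower rate in each of the following cases.*

*(a) $\limsup_n W_n/(r_n+n^{-1/2})=\infty$.*

*(b) $\liminf_n\sqrt n\,r_n=0$, and $\mathcal F$ contains $\pm u_1,\pm u_2,\dots$, where the sets $\{u_k\ne0\}$ are disjoint and have positive measure.*

REMARK 1. Part (a) requires no compatibility between the cubes for different $n$. The single-scale Assumption 2 of [1], used there only for the minimax bound, gives $W_n\ge ca_n$ when applied with $\epsilon=a_n$. For closed convex classes it therefore already implies the conclusion of Antos's theorem, and his multiscale Assumption 1 is not needed.

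Our main result has no hypothesis about cubes.

**Theorem 2.** *Let $\mathcal F$ be any class in Definition 3, and let $\mu$ be any Borel probability measure with infinite support. Every positive sequence with*
$$\limsup_{n\to\infty}M_n/r_n=\infty \tag{3}$$
*is a strong individual lower rate. In particular, so is $\{b_nM_n\}$ for every positive sequence $b_n\to0$.*

REMARK 2. Condition (3) is clearly also necessary for a strong individual lower rate. So Theorem 2 is a uniform boundedness principle. If some rules achieve $\mathcal E_n(s_n,f)\le C(f)r_n$ for all $f\in\mathcal F$, then some rules achieve this with a constant independent of $f$.

REMARK 3. The condition on $\mu$ cannot be weakened. If the support is finite, majority voting at each atom has exponentially small risk for each fixed $f$. On the other hand, a cube with one member gives $M_n\ge cn^{-1/2}$, by Lemma 1(e) below.

For the uniform marginal, $b_n$ cannot be omitted [1]. For other marginals it sometimes can, and for Hölder balls we can say when. With $B(x,h)$ the open Euclidean ball, put
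$$h_n(x)=\max\{h\in(0,1]:nh^{2\beta}\mu(B(x,h))\le1\},\qquad H_n(E)=\int_Eh_n^\beta\,d\mu.$$
This local bandwidth is familiar from regression with irregular design [13], [16]. Consider two conditions on $\mu$ and $\{r_n\}$.

- **(D)** There are $\kappa>0$, integers $n_1<n_2<\cdots$ and bounded Borel sets $E_t$ such that $H_{n_t}(E_t)\ge\kappa r_{n_t}$ and the sets $\bigcup_{x\in E_t}B(x,\kappa h_{n_t}(x))$ are pairwise disjoint.
- **(T)** $\displaystyle\lim_{R\to\infty}\limsup_{n\to\infty}H_n(\{|x|>R\})/r_n>0$.

**Theorem 3.** *Let $\mathcal F$ be a Hölder ball and let $\mu$ have infinite support. Then $M_n\asymp H_n(\mathbb R^d)$, and the following hold.*

*(a) Each of (D) and (T) implies that $\{r_n\}$ is an individual lower rate.*

*(b) If $\beta\le1$, then $\{r_n\}$ is an individual lower rate if and only if (3) or (D) holds.*

*(c) If $\beta$ is arbitrary and $\mu$ is not singular with respect to Lebesgue measure, then $\{r_n\}$ is an individual lower rate if and only if (3) or (T) holds.*

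**Corollary 1.** *Let $\mathcal F$ be a Hölder ball and let $\mu$ not be singular. If $\limsup_n M_n/a_n=\infty$, then $\{M_n\}$ itself is an individual lower rate.*

*If $\mu$ has a density of order $(1+|x|)^{-d-\alpha}$ with $\alpha>0$, and $\alpha_0=\beta d/(\beta+d)$, then*
$$M_n\asymp\begin{cases}a_n,&\alpha>\alpha_0,\\ a_n\log n,&\alpha=\alpha_0,\\ n^{-\alpha/(d+\alpha)},&\alpha<\alpha_0,\end{cases}$$
*and $\{M_n\}$ is an individual lower rate if and only if $\alpha\le\alpha_0$.*

Two cases remain open. Theorem 3 gives only sufficient conditions when $\beta>1$ and $\mu$ is singular. Also, the classes of [1] with $q<\infty$ in which a smoothness exponent equals the order of the difference are in general not Besov balls. Theorem 1 applies to them, but Theorem 2 does not cover them.

## 3 Proofs

Constants $c,C>0$ may change from line to line and never depend on $n$. For a measurable set $Z$, let $\mathcal E_n(s_n,f;Z)$ be (1) with the integral restricted to $Z$; the sample is not restricted. For a class $\mathcal G$ put
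$$M_n(\mathcal G;Z)=\inf_{s_n}\sup_{f\in\mathcal G}\mathcal E_n(s_n,f;Z).$$

We begin with two lemmas. The first collects elementary facts, of which (e) is a form of Assouad's lemma [4].

**Lemma 1.**

*(a) $|\mathcal E_n(s_n,f)-\mathcal E_n(s_n,g)|\le(n+1)\sup|f-g|$.*

*(b) $M_n(\mathcal G;Z)$ is monotone and countably subadditive in $Z$. It is at most $\mu(Z)$, and at most $n^{-1/2}$ if $Z$ is a single point.*

*(c) $M_n(\mathcal G;Z)=\sup_\pi\inf_{s_n}\int\mathcal E_n(s_n,f;Z)\,\pi(df)$, where $\pi$ ranges over the finitely supported priors on $\mathcal G$.*

*(d) Let $0\le\psi\le1$ and $|v|\le1-\psi$, and suppose that $v=0$ and $\psi\ge\epsilon>0$ on $Z$. For every rule $s_n$ there is a rule $s_n'$ such that*
$$\epsilon\,\mathcal E_n(s_n',f;Z)\le\mathcal E_n(s_n,v+\psi f;Z)\quad\text{for all }f.$$

*(e) Let $\{\varphi_k\}$ be an $n$-cube, and let $v$, with $|v|\le1$, vanish wherever some $\varphi_k$ does not. For independent uniform signs $\sigma_k$ and every rule,*
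$$\mathbf E_\sigma\,\mathcal E_n\Big(s_n,v+\sum_k\sigma_k\varphi_k;Z\Big)\ge\frac14\sum_k\int_Z|\varphi_k|\,d\mu.$$

PROOF. (a) The loss lies in $[0,1]$ and is 1-Lipschitz in $f$ for the supremum norm. The two laws of the sample are within $n\sup|f-g|$ in total variation.

(b) Rules for disjoint sets can be pasted together, and the integrand $\frac12(|f|-s_nf)$ lies in $[0,1]$. At an atom $x$, the estimate $\sum_iS_iI_{\{X_i=x\}}/(n\mu\{x\})$ is unbiased with variance at most $1/(n\mu\{x\})$. Now use (2).

(c) Let $\nu$ be the joint law of the sample under $f=0$ and an independent copy of $X$. Under $f$, the sample has density $\prod_i(1+S_if(X_i))$ with respect to its law under $0$. Rules form the weak* compact unit ball of $L_\infty(\nu)$, on which the risk is affine and weak* continuous. The risk is also affine in $\pi$, so the minimax theorem [11] applies.

(d) Keep $S_i$ with probability $\psi(X_i)$. Otherwise replace it by a fresh sign with mean $v(X_i)/(1-\psi(X_i))$. This turns a sample from $f$ into a sample from $v+\psi f$. Apply $s_n$ to the new sample, and average over the added randomness to obtain $s_n'$. On $Z$ we have $|v+\psi f|-s_n(v+\psi f)=\psi(|f|-s_nf)$, which gives the claim.

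(e) Fix all signs except $\sigma_k$. As $|\varphi_k|\le1/2$, the Kullback–Leibler divergence between the two sample laws is at most
$$n\int\frac{4\varphi_k^2}{1-\varphi_k^2}\,d\mu\le\frac13.$$
By Pinsker's inequality their total variation distance is below $1/2$. For any output of the rule, the two losses on $Z\cap\{\varphi_k\ne0\}$ add up to $\int_Z|\varphi_k|\,d\mu$. The average of the two risks on this set is therefore at least a quarter of this integral. Sum over $k$. □

The second lemma is a gliding hump argument. The region left free for later stages is chosen after each stage.

**Lemma 2.** *Let $\mathcal F$ be as in Theorem 1, and let $\mathcal Z$ be a nonempty family of measurable sets. For $Z\in\mathcal Z$ put*
$$\mathcal G_Z=\{g\in\mathcal F:\ g=0\text{ on some }Z'\in\mathcal Z\text{ with }Z'\subset Z\}.$$
*If $\limsup_nM_n(\mathcal G_Z;Z)/r_n=\infty$ for every $Z\in\mathcal Z$, then $\{r_n\}$ is a strong individual lower rate.*

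PROOF. Fix the rules. Start with $f_0=0$, $n_0=0$ and any $Z_0\in\mathcal Z$. Suppose that $f_{t-1}$ vanishes on $Z_{t-1}\in\mathcal Z$ and that $|f_{t-1}|\le1-2^{1-t}$. Put
$$\epsilon_t=2^{-t}\min\Big\{1,\ \min_{1\le i<t}\frac{r_{n_i}}{n_i+1}\Big\}.$$
Choose $n_t>n_{t-1}$ with $\epsilon_tM_{n_t}(\mathcal G_{Z_{t-1}};Z_{t-1})>t\,r_{n_t}$. By Lemma 1(d) with $v=f_{t-1}$ and $\psi\equiv\epsilon_t$, there is $g_t\in\mathcal G_{Z_{t-1}}$ such that $f_t=f_{t-1}+\epsilon_tg_t$ satisfies
$$\mathcal E_{n_t}(s_{n_t},f_t)>t\,r_{n_t}.$$
Choose $Z_t\in\mathcal Z$ inside $Z_{t-1}$ on which $g_t$ vanishes, and continue.

The uniform limit $f=\sum_t\epsilon_tg_t$ belongs to $\mathcal F$, and $\sup|f-f_t|\le r_{n_t}/(n_t+1)$. By Lemma 1(a), $\mathcal E_{n_t}(s_{n_t},f)\ge(t-1)r_{n_t}$ for every $t$. □

PROOF OF THEOREM 1. (a) Replacing $r_n$ by $r_n+n^{-1/2}$, we may assume $r_n\ge n^{-1/2}$. Let $W_n(Z)$ be the supremum of $\sum_k\int_Z|\varphi_k|\,d\mu$ over all $n$-cubes, and put
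$$\mathcal Z=\{Z:\limsup_nW_n(Z)/r_n=\infty\}.$$
Then $\mathcal X\in\mathcal Z$. Since $W_n(\cdot)$ is subadditive, if a union of two sets belongs to $\mathcal Z$, then so does one of the two.

Let $Z\in\mathcal Z$ and $A\ge1$. For infinitely many $n$, some $n$-cube has weight $w\ge Ar_n$ on $Z$. By the Cauchy–Schwarz inequality, each member contributes at most $n^{-1/2}/4\le w/4$. Hence the cube splits into two subfamilies, each of weight at least $w/4$ on $Z$. Both are $n$-cubes, by convexity.

Let $U_1,U_2$ be the sets on which some member of the respective subfamily is nonzero. They are disjoint, so $Z=(Z\setminus U_1)\cup(Z\setminus U_2)$, and one of the sets $Z\setminus U_i$ belongs to $\mathcal Z$. All signed sums of the $i$th subfamily then lie in $\mathcal G_Z$. Lemma 1(e) gives $M_n(\mathcal G_Z;Z)\ge Ar_n/16$, and Lemma 2 applies.

(b) Let $\mathcal Z$ consist of the sets $Z_k=\bigcup_{i\ge k}\{u_i\ne0\}$. The single function $u_k/(4\sqrt n)$ is an $n$-cube and vanishes on $Z_{k+1}$. Thus $M_n(\mathcal G_{Z_k};Z_k)\ge c_kn^{-1/2}$ with $c_k>0$, and Lemma 2 applies again. □

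For Theorem 2 we need some approximation theory. In the notation below, a Hölder ball is assigned $\beta_i=\beta$, $p=q=\infty$ and an integer $m>\beta$. Put
$$\tau=1-\frac d{\beta q}.$$

For $j\ge0$, let $\mathcal Q_j$ be the dyadic partition of $\mathbb R^d$ into half-open boxes with sides $2^{-\lfloor j/\beta_i\rfloor}$. We call $j$ the *level* of these boxes, and regard boxes of different levels as distinct. Each box has a bounded number of children. A box $Q$ of positive level has a parent $PQ$.

Let $Q^*$ be the union of the $3^d$ boxes of the same level whose closures meet that of $Q$. Let $\chi_Q$ be a rescaled copy of one fixed smooth function with values in $[0,1]$, equal to 1 on $Q$ and supported in the interior of $Q^*$. For an array $w=(w_Q)$ define the norm
$$\|w\|_*=\Big\|\big(2^{j\tau}\|(w_Q)_{Q\in\mathcal Q_j}\|_{\ell_q}\big)_{j\ge0}\Big\|_{\ell_p}.$$
For a box of positive level, let $e_Q(f)$ be the distance, in the supremum norm on $Q$, from $f$ to the polynomials of degree less than $m$. At level 0 put $e_Q(f)=\sup_Q|f|$.

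We use the following theorem of Nikol'skii and Besov [15, Chapter 5]. Let $\mathcal A_k(f)$ be the $L_q$ distance from $f$ to the functions with spectrum in $\prod_i[-2^{k/\beta_i},2^{k/\beta_i}]$. Then
$$\|f\|_B\asymp\|f\|_q+\|(2^k\mathcal A_k(f))_{k\ge0}\|_{\ell_p}. \tag{4}$$
Fix a smooth compactly supported $\omega$ equal to 1 near $[-1,1]^d$, and let $V_k$ be the Fourier multiplier with symbol $\omega(2^{-k/\beta_1}\xi_1,\dots,2^{-k/\beta_d}\xi_d)$. The kernels of the $V_k$ have equal $L_1$ norms, so $\|f-V_kf\|_q\le C\mathcal A_k(f)$.

**Lemma 3.** *(a) For a finite family of boxes with disjoint $Q^*$, we have $\|\sum_Qw_Q\chi_Q\|_B\le C\|w\|_*$. For a Hölder ball the same bound holds for the Hölder constant.*

*(b) If $\tau>0$, then $\|(e_Q(f))\|_*\le C$ for all $f\in\mathcal F$.*

PROOF. For Hölder balls, (b) is Taylor's formula. Part (a) follows by scaling, because the Hölder constant of a sum of functions with disjoint supports is at most twice the largest of their constants. We turn to Besov balls.

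(a) Let $g_j$ be the level-$j$ part of the sum and put $t_j=2^{j\tau}\|(w_Q)_{Q\in\mathcal Q_j}\|_{\ell_q}$. A box of level $j$ has volume of order $2^{-jd/\beta}$. Hence $\|g_j\|_q\le C2^{-j}t_j$ and $\|\partial_i^mg_j\|_q\le C2^{jm/\beta_i-j}t_j$. For $|\delta|\le2^{-k/\beta_i}$ it follows that
$$2^k\|\Delta^m_{i,\delta}g_j\|_q\le Ct_j\min\{2^{k-j},\,2^{-(k-j)(m/\beta_i-1)}\}.$$
Sum over $j$ and apply Young's convolution inequality in $\ell_p$.

(b) Put $f_0=V_0f$ and $f_k=V_kf-V_{k-1}f$. By (4), the numbers $t_k=2^k\|f_k\|_q$ have bounded $\ell_p$ norm. For a fixed $k_0$ we have $f_k=V_{k+k_0}f_k$. The rapid decay of the kernel and its derivatives gives the Bernstein–Plancherel–Pólya estimate
$$\Big\|\big(\sup_Q|D^\gamma f_k|\big)_{Q\in\mathcal Q_j}\Big\|_{\ell_q}\le C_\gamma\,2^{k\sum_i\gamma_i/\beta_i}\,2^{\max(j,k)d/(\beta q)}\,\|f_k\|_q.$$
In particular, $\sum_kf_k$ converges uniformly to $f$. On each box of level $j\ge1$, approximate $f$ by a Taylor polynomial of degree $m-1$ of $\sum_{k\le j}f_k$. With $\delta_0=m/\max_i\beta_i-1>0$, we obtain
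$$2^{j\tau}\|(e_Q(f))_{Q\in\mathcal Q_j}\|_{\ell_q}\le C\sum_{k\le j}2^{-\delta_0(j-k)}t_k+C\sum_{k>j}2^{-\tau(k-j)}t_k.$$
For $j=0$ the same bound follows by taking $\gamma=0$. Young's inequality completes the proof. □

The next lemma shows that for $\tau>0$ cubes account for the minimax risk under every marginal. Its adaptive partition is in the spirit of Birman and Solomjak [6]. The slowly varying majorant in Step 1 resembles the frequency envelopes of [17].

**Lemma 4.** *Let $\mathcal F$ be a Hölder ball, or a Besov ball with $\beta>d/q$. Then $M_n\le CW_n$, with $C$ independent of $\mu$ and $n$.*

PROOF. By Lemma 1(c), it suffices to bound the Bayes risk of a finitely supported prior $\pi$ on $\mathcal F$. Put $e_Q=\int e_Q(f)\,\pi(df)$. Lemma 3(b) and the triangle inequality give $\|e\|_*\le C$. If $e=0$ the risk is zero, so assume $e\ne0$.

*Step 1: a regular majorant.* Join each box to its parent and to the other boxes of its level that lie in $Q^*$. This defines a connected graph of bounded degree, with graph distance $\operatorname{dist}$. We construct $w_Q>0$ with $w_Q\ge e_Q$ and
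$$\|w\|_*\le C,\qquad w_{Q'}\ge\theta w_Q\ \text{ for adjacent }Q,Q',\qquad w_{PQ}\ge2^{\tau/2}w_Q, \tag{5}$$
where $\theta>0$ depends only on the class.

For $Q$ of level $j$, let $u_Q$ be the supremum of $2^{\tau(j'-j)/2}e_{Q'}$ over $Q'=Q$ and all descendants $Q'$ of $Q$, where $j'$ is the level of $Q'$. Then $u_{PQ}\ge2^{\tau/2}u_Q$, and
$$2^{j\tau}\|(u_Q)_{\mathcal Q_j}\|_{\ell_q}\le\sum_{j'\ge j}2^{-\tau(j'-j)/2}\,2^{j'\tau}\|(e_Q)_{\mathcal Q_{j'}}\|_{\ell_q}.$$
Thus $\|u\|_*\le C$.

The adjacency operator $T$ of the graph is bounded for $\|\cdot\|_*$. Choose $\theta\le2^{-\tau/2}$ with $\theta\|T\|\le1/2$, and put
$$w_Q=\sup_{Q'}\theta^{\operatorname{dist}(Q,Q')}u_{Q'}.$$
Since $w\le\sum_{k\ge0}\theta^kT^ku$, the first property in (5) holds. The second is immediate.

For the third, let $Q$ have positive level, and extend $P$ as the identity on level 0. This map does not increase graph distances. If $Q'$ has positive level, then
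$$w_{PQ}\ge\theta^{\operatorname{dist}(Q,Q')}u_{PQ'}\ge2^{\tau/2}\theta^{\operatorname{dist}(Q,Q')}u_{Q'}.$$
If $Q'$ has level 0, every path from $Q$ to $Q'$ contains an edge between levels 1 and 0, which $P$ collapses. Then $\operatorname{dist}(PQ,Q')\le\operatorname{dist}(Q,Q')-1$, and the same lower bound follows from $\theta^{-1}\ge2^{\tau/2}$. This proves (5).

*Step 2: a rule.* Call $Q$ *heavy* if $nw_Q^2\mu(Q)>1$, and *light* otherwise. The parent of a heavy box is heavy. Since $w_Q\le C2^{-j\tau}$ at level $j$, only finitely many boxes are heavy. The light boxes that have level 0 or a heavy parent therefore partition $\mathbb R^d$. We call them *cells*.

On cells of level 0 put $\hat f_n=0$. On any other cell $Q$, take an orthonormal basis $\{P_l\}$ of the polynomials of degree less than $m$ in $L_2(\mu|_Q)$, and put
$$\hat f_n=\sum_l\Big(\frac1n\sum_iS_iP_l(X_i)I_Q(X_i)\Big)P_l.$$
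Each coefficient is unbiased and has variance at most $1/n$. Hence, on every cell,
$$\mathbf E_f\int_Q(\hat f_n-f)^2\,d\mu\le e_Q(f)^2\mu(Q)+C/n. \tag{6}$$

By (2) and Cauchy–Schwarz, the $\pi$-average risk of the plug-in rule on a cell of positive level is at most
$$w_Q\mu(Q)+C\sqrt{\mu(Q)/n}\le\frac C{nw_Q}\le\frac C{nw_{PQ}}.$$
On a cell of level 0 it is at most $w_Q\mu(Q)$. If such a cell is adjacent to a heavy box $Q'$ of level 0, this is at most $C/(nw_{Q'})$. Let $\mathcal S_0$ be the family of the remaining cells of level 0. The Bayes risk is then at most
$$C\sum_{Q\text{ heavy}}\frac1{nw_Q}+\sum_{Q\in\mathcal S_0}w_Q\mu(Q). \tag{7}$$

*Step 3: extracting cubes.* Call a heavy box $Q$ *terminal* if $Q^*$ contains no heavy box of the next level. If $Q$ is terminal or belongs to $\mathcal S_0$, then $Q^*$ is a union of boundedly many light boxes whose values of $w$ are comparable to $w_Q$. Therefore
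$$nw_Q^2\,\mu(Q^*)\le C. \tag{8}$$
Go through the terminal boxes in order of decreasing level. Select $Q$ whenever $Q^*$ is disjoint from the enlargements of all boxes already selected. Let $\mathcal S$ be the selected family.

Let $Q$ be heavy, of level $j$. If it is not terminal, pass to a heavy box of the next level inside $Q^*$, and repeat until a terminal box is reached. The enlargement of that box meets the enlargement of some $Q'\in\mathcal S$ whose level $j'$ is at least as large. Assign $Q'$ to $Q$.

The side lengths decay geometrically with the level, so $Q'$ lies in a fixed dilate of $Q$. Thus $Q$ is within bounded graph distance of the level-$j$ ancestor of $Q'$. By (5), $w_Q\ge c\,2^{\tau(j'-j)/2}w_{Q'}$. Moreover, each $Q'$ is assigned to boundedly many boxes of each level. Summing a geometric series, and using that the selected boxes are heavy, we get
$$\sum_{Q\text{ heavy}}\frac1{nw_Q}\le C\sum_{Q\in\mathcal S}\frac1{nw_Q}\le C\sum_{Q\in\mathcal S}w_Q\mu(Q). \tag{9}$$

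Split $\mathcal S_0$ into $3^d$ families with disjoint enlargements. Take $\mathcal S$, or any finite part of one of these families. By Lemma 3(a), (5) and (8), the corresponding functions $cw_Q\chi_Q$ form an $n$-cube if $c$ is small. Its weight is at least $c\sum w_Q\mu(Q)$. Hence (7) is at most $CW_n$. □

PROOF OF THEOREM 2. All classes in Definition 3 are convex and symmetric. They are closed under uniform limits, by Fatou's lemma in (a) and the Arzelà–Ascoli theorem in (b).

An infinite support provides infinitely many disjoint balls of positive measure, and hence functions $u_k$ as in Theorem 1(b). That result settles the case $\liminf\sqrt n\,r_n=0$. From now on assume
$$r_n\ge cn^{-1/2}. \tag{10}$$

*Hölder balls, and Besov balls with $\beta>d/q$.* The assertion follows from Lemma 4 and Theorem 1(a).

In the other cases we do not estimate $M_n$. Call a set $Z$ *hard* if $\limsup_nM_n(\mathcal F;Z)/r_n=\infty$. The whole space is hard by (3). By Lemma 1(b), if a finite union is hard, then one of its members is. In view of Lemma 2 and (10), it suffices to find a nonempty family $\mathcal Z$ of hard sets such that
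$$M_n(\mathcal F;Z)\le CM_n(\mathcal G_Z;Z)+Cn^{-1/2}\qquad(Z\in\mathcal Z). \tag{11}$$

*Besov balls with $\beta\le d/q$.* By compactness there is $x_0\in\mathbb R^d\cup\{\infty\}$ all of whose Borel neighbourhoods are hard. Let $\mathcal Z$ consist of their traces on $\mathbb R^d$.

If $|g|\le1$ and $f\in\mathcal F$, approximating $gf$ by $(V_kg)(V_kf)$ gives, for a fixed $k_0$,
$$\mathcal A_{k+k_0}(gf)\le\min\{\|g-V_kg\|_q,\ L\|g-V_kg\|_\infty\}+C\|f-V_kf\|_q. \tag{12}$$
We define cutoffs $\psi_j$, $j\ge1$, as follows.

- If $x_0\in\mathbb R^d$, let $\psi_j=1-g_j$, where $g_j$ is a level-$j$ function $\chi_Q$ translated to have centre $x_0$. Lemma 3(a) gives $\|g_j\|_B\le C2^{j\tau}\le C$, because $\tau\le0$.
- If $x_0=\infty$, let $\psi_j(x)=\chi(x/j)$, where $\chi$ is smooth, compactly supported, $[0,1]$-valued and equal to 1 near 0. The derivatives of each order are bounded uniformly in $j$, so $\|\psi_j-V_k\psi_j\|_\infty\le C4^{-k}$.

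In either case (4) and (12) give a constant $C_0\ge1$ with $\psi_jf/C_0\in\mathcal F$ for all $j$ and all $f\in\mathcal F$. These functions vanish near $x_0$, so they belong to $\mathcal G_Z$. Lemma 1(d) with $v=0$ yields
$$M_n(\mathcal F;Z\cap\{\psi_j=1\})\le C_0M_n(\mathcal G_Z;Z).$$
For fixed $n$ let $j\to\infty$. Since $\mu(\{\psi_j\ne1\}\setminus\{x_0\})\to0$, Lemma 1(b) gives (11).

*Lipschitz balls.* Replacing $\rho$ by $\min(L\rho,2)$, we may assume $L=1$ and $\rho\le2$.

Suppose first that there are a hard set $Z_0$ and $\delta>0$ such that no set $Z_0\cap B(x,\delta)$ is hard. Let $\mathcal Z$ be the family of hard subsets of $Z_0$. For a finite set $F$ put
$$\psi=\min\{1,(2-2\rho(\cdot,F)/\delta)_+\}.$$
For $f\in\mathcal F$ and $Z\in\mathcal Z$, the function $\psi f/(1+2/\delta)$ is in $\mathcal F$ and vanishes on the hard set $Z\setminus\bigcup_{x\in F}B(x,\delta)$. So it is in $\mathcal G_Z$. By separability, $\mu\{\psi\ne1\}$ can be made arbitrarily small, and (11) follows as before.

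Otherwise there are nested hard sets with diameters tending to zero. By completeness, some point $x_0$ has only hard neighbourhoods. Let $\mathcal Z$ consist of its Borel neighbourhoods. For $j\ge-1$ put
$$B_j=\{\rho(\cdot,x_0)\le2^{-j}\},\qquad A_j=B_j\setminus B_{j+1},\qquad\mu_j=\mu(B_j),$$
$$\mathcal F_j=\{f\in\mathcal F:|f(x_0)|\le5\cdot2^{-j}\}.$$

Fix $j$ with $\mu_j>0$. Let $\hat c=\sum_iS_iI_{B_j}(X_i)/(n\mu_j)$ and $\xi=\hat c-\mathbf E\hat c$. Then
$$\mathbf E|\xi|\le(n\mu_j)^{-1/2},\qquad|\mathbf E\hat c-f(x_0)|\le2^{-j},\qquad|\mathbf E\hat c-f(x)|\le2\cdot2^{-j}\quad(x\in B_j).$$
On $A_j$ use $\operatorname{sign}\hat c$ if $|\hat c|>3\cdot2^{-j}$. Otherwise use a nearly minimax rule for $\mathcal F_j$ on $Z\cap A_j$.

If the first alternative gives the wrong sign at $x$, then $|f(x)|\le|\xi|$. If the second is used although $f\notin\mathcal F_j$, then $|\xi|\ge2^{-j}$, and $|f|\le|\xi|+5\cdot2^{-j}\le6|\xi|$ on $A_j$. Therefore
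$$M_n(\mathcal F;Z\cap A_j)\le M_n(\mathcal F_j;Z\cap A_j)+\frac{6(\mu_j-\mu_{j+1})}{\sqrt{n\mu_j}}.$$
The last term is at most $12(\sqrt{\mu_j}-\sqrt{\mu_{j+1}})/\sqrt n$. Summing over $j$ and adding the point $x_0$ gives
$$M_n(\mathcal F;Z)\le\sum_jM_n(\mathcal F_j;Z\cap A_j)+13n^{-1/2}. \tag{13}$$

It remains to bound the sum. Let $\chi$ equal 1 on $[1/2,1]$, vanish outside $(1/4,2)$, and be linear on the two intervals in between. Put $\psi_j=\chi(2^j\rho(\cdot,x_0))$. This function is $4\cdot2^j$-Lipschitz, and $|f|\le7\cdot2^{-j}$ on $\{\psi_j\ne0\}$ for $f\in\mathcal F_j$. Hence $\psi_jf$ is 29-Lipschitz.

Let $J$ be a finite subset of one residue class modulo 3. The sets $\{\psi_j\ne0\}$, $j\in J$, are disjoint, so
$$\frac1{58}\sum_{j\in J}\psi_jf_j\in\mathcal G_Z\qquad\text{whenever }f_j\in\mathcal F_j.$$
Draw the $f_j$ independently from priors that nearly attain $M_n(\mathcal F_j;Z\cap A_j)$ in Lemma 1(c). For each $j$, condition on the other functions and apply Lemma 1(d) on $Z\cap A_j$, with $\psi=\psi_j/58$ and $v=\sum_{i\ne j}\psi_if_i/58$. Adding the resulting bounds gives
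$$\sum_{j\in J}M_n(\mathcal F_j;Z\cap A_j)\le58\,M_n(\mathcal G_Z;Z).$$
Together with (13), this proves (11). □

PROOF OF THEOREM 3. The function $h_n$ is at least $n^{-1/(2\beta)}$. It is 1-Lipschitz, because $B(y,h-|x-y|)\subset B(x,h)$. On the support of $\mu$ it decreases to zero as $n\to\infty$, uniformly on compact subsets by Dini's theorem.

*Cubes.* Let $E$ be a bounded Borel set and $0<\kappa\le1/2$. We construct an $n$-cube, with compact supports inside $\bigcup_{x\in E}B(x,\kappa h_n(x))$, such that
$$\text{its weight is at least }c\kappa^\beta H_n(E). \tag{14}$$

Put $\ell=\kappa h_n/2$, a $1/4$-Lipschitz function. Choose a maximal family of points $x_k\in E$ such that the balls $B(x_k,\ell_k/4)$ are disjoint, where $\ell_k=\ell(x_k)$. This family is finite, and the balls $B(x_k,\ell_k)$ cover $E$.

If two of the balls $B(x_k,2\ell_k)$ meet, their radii differ by a factor of at most 3. By comparing volumes, each meets only boundedly many others. So these balls split into boundedly many disjoint families, one of which satisfies $\sum\ell_k^\beta\mu(B(x_k,\ell_k))\ge c\kappa^\beta H_n(E)$.

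For this family take smooth bumps of height $c\ell_k^\beta$, constant on $B(x_k,\ell_k)$ and supported in $B(x_k,2\ell_k)$. Since $2\ell_k\le h_n(x_k)$, they form an $n$-cube for small $c$. This proves (14). Lemma 1(e) now gives $M_n\ge cH_n(\mathbb R^d)$.

*An upper bound.* In the proof of Lemma 4 we may take $w_Q=C2^{-j}$ at level $j$, which majorizes $e_Q(f)$ for all $f\in\mathcal F$ at once. Let $s_n^\circ$ be the resulting rule. If $Q$ satisfies (8), then $h_n^\beta\ge cw_Q$ on $Q$, and so $w_Q\mu(Q)\le CH_n(Q)$. Thus (7) and (9) give $M_n\le CH_n(\mathbb R^d)$.

In that argument, the risk on each cell is charged to a box at bounded Euclidean distance from it. Hence also, with $C$ independent of $R$,
$$\sup_{f\in\mathcal F}\mathcal E_n(s_n^\circ,f;\{|x|>R\})\le CH_n(\{|x|>R-C\}). \tag{15}$$

(a) Condition (T) implies (D): choose successively bounded annuli $E_t$ at distance more than 2 from each other, and take $\kappa\le 1$ small.

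Assume (D), where we may take $\kappa\le1/2$. By (14) there are $n_t$-cubes with weights $w_t\ge cr_{n_t}$, carried by disjoint compact sets $U_t$. Give all their members independent uniform signs, and let $f_\sigma$ be the sum.

Each cube contributes a function of $\frac12\mathcal F$, so the partial sums lie in $\mathcal F$. The Hölder ball is closed under pointwise limits, so $f_\sigma\in\mathcal F$. For any rules, the variables $\mathcal E_{n_t}(s_{n_t},f_\sigma;U_t)/w_t$ lie in $[0,1]$ and have mean at least $1/4$, by Lemma 1(e). As in [1] and [3], Fatou's lemma gives a choice of signs for which their limit superior is at least $1/4$. For this choice, $\limsup_n\mathcal E_n(s_n,f_\sigma)/r_n\ge c/4$, and $c$ does not depend on the rules.

Sufficiency in (b) and (c) follows from (a) and Theorem 2. For necessity, suppose that $\{r_n\}$ is an individual lower rate and that (3) fails, so that
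$$r_n\ge cH_n(\mathbb R^d). \tag{16}$$

(b) If $h_n(x)=1$, put $\hat f_n(x)=0$. Otherwise the closed ball $\bar B$ of radius $h_n(x)$ about $x$ satisfies $nh_n(x)^{2\beta}\mu(\bar B)\ge1$, and we put $\hat f_n(x)=\sum_iS_iI_{\bar B}(X_i)/(n\mu(\bar B))$. As $\beta\le1$, in both cases $\mathbf E(\hat f_n(x)-f(x))^2\le Ch_n(x)^{2\beta}$. By (2) and Markov's inequality, the plug-in rule has risk at most
$$\int\min\{|f|,\ Ch_n^{2\beta}/|f|\}\,d\mu.$$
By assumption, there is $f\in\mathcal F$ for which this exceeds a positive multiple of $r_n$ infinitely often.

For $A\ge1$ put $E_n=\{h_n^\beta/A\le|f|\le Ah_n^\beta\}$. Outside $E_n$ the integrand is at most $Ch_n^\beta/A$, and on $E_n$ it is at most $Ah_n^\beta$. By (16), for a large fixed $A$ we have $H_n(E_n)\ge c'r_n$ for infinitely many $n$. Halving $c'$, we may replace each $E_n$ by a bounded Borel subset contained in the support of $\mu$.

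Choose $\kappa\le\min(1,c')$ with $L\kappa^\beta\le1/(2A)$. For $x\in E_n$,
$$\frac{n^{-1/2}}{2A}\le\frac{h_n(x)^\beta}{2A}\le|f|\le2Ah_n(x)^\beta\qquad\text{on }B(x,\kappa h_n(x)).$$
Fix $n$, and suppose that one of these balls meets $B(x',\kappa h_{n'}(x'))$ for some $x'\in E_{n'}$. Then $x'$ lies in a compact subset of the support that does not depend on $n'$, and $h_{n'}(x')^\beta\ge n^{-1/2}/(4A^2)$. This is impossible for large $n'$. A sufficiently sparse subsequence therefore satisfies (D).

(c) Since $\mu$ is not singular, Lebesgue's differentiation theorem gives a set of positive $\mu$-measure on which $\mu(B(x,h))\le Ch^d$ for all $h$. On this set $h_n^\beta\ge ca_n$. So $r_n\ge ca_n$ by (16).

Fix $R$. At level $j$, at most $C_R\min(2^{jd/\beta},n4^{-j})$ heavy boxes meet $\{|x|\le R\}$. Summing over $j$, at most $C_Rna_n^2$ cells meet this ball. Cells are light, so each contributes at most $C/n$ in (6). The estimate defining $s_n^\circ$ thus satisfies
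$$\sup_{f\in\mathcal F}\mathbf E_f\int_{|x|\le R}(\hat f_n-f)^2\,d\mu\le C_Ra_n^2. \tag{17}$$

As in [10, Chapter 6], split the integral of (2) according to whether $|f|\le\epsilon$. This gives
$$\mathcal E_n(s_n^\circ,f;\{|x|\le R\})\le C_Ra_n\,\mu\{0<|f|\le\epsilon\}^{1/2}+C_Ra_n^2/\epsilon.$$
Since $\epsilon>0$ is arbitrary, the left side is $o(a_n)$, and hence $o(r_n)$, for each $f$.

By assumption some $f$ has $\limsup_n\mathcal E_n(s_n^\circ,f)/r_n>0$. For every $R$, this limit superior is unchanged when the risk is restricted to $\{|x|>R\}$. Now (15) gives (T). □

PROOF OF COROLLARY 1. By (14), Lemma 1(e), (2) and (17),
$$H_n(\{|x|\le R\})\le CM_n(\mathcal F;\{|x|\le R+1\})\le C_Ra_n.$$
If $\limsup M_n/a_n=\infty$, then (T) holds for $r_n=M_n\asymp H_n(\mathbb R^d)$. This proves the first assertion.

For the stated density,
$$h_n(x)^\beta\asymp\min\big\{1,\ a_n(1+|x|)^{(d+\alpha)\beta/(2\beta+d)}\big\}.$$
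Therefore
$$M_n\asymp a_n\int_{|x|\le n^{1/(d+\alpha)}}(1+|x|)^{-\frac{(d+\alpha)(\beta+d)}{2\beta+d}}\,dx+n^{-\alpha/(d+\alpha)}.$$
The exponent in the integrand equals $-d$ exactly when $\alpha=\alpha_0$, and the three rates follow.

For $\alpha\le\alpha_0$ the first assertion applies. For $\alpha>\alpha_0$ the integrand is integrable over $\mathbb R^d$, so $\sup_nH_n(\{|x|>R\})/a_n\to0$ as $R\to\infty$. Then both (3) and (T) fail for $r_n=M_n$, and Theorem 3(c) shows that $\{M_n\}$ is not an individual lower rate. □
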